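# The Effective Factor Dimension of the Indian Buffet Process via a Single Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infinite factor models avoid a preset number of factors by letting the prior switch off all but finitely many columns of the loading matrix. For the Indian Buffet Process (IBP), Ročková and George (2014) made this quantitative with an exponential tail bound on the effective factor dimension. We prove their theorem with one union bound and one geometric series. The resulting bound is less than half of theirs, holds for every intensity, and is asymptotically exact. We also close a gap in the proof of their companion theorem on covariance truncation, keeping its stated constants.

**Keywords:** Effective Factor Dimension; Indian Buffet Process; Spike-and-slab LASSO; Truncation; Union Bound.

## 1 The Effective Factor Dimension Revisited

A factor model writes the covariance matrix of $G$ responses as $\boldsymbol\Lambda=\boldsymbol B\boldsymbol B'+\boldsymbol\Sigma$, where $\boldsymbol B$ holds the loadings and $\boldsymbol\Sigma$ is diagonal. Ročková and George (2014), hereafter RG, give $\boldsymbol B$ infinitely many columns and let an IBP decide which loadings are active. Their Theorem 2.5 shows that the index $K^+$ of the last active column has an exponential tail: for intensity $0<\alpha\le1$,

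$$\mathsf P(K^+>k)<2\left[G(\alpha+1)+\frac43\right]\left(\frac{\alpha}{\alpha+1}\right)^{k+1}.\tag{1.1}$$

RG do not single out a main theorem. We take it to be (1.1), which supports their claim that the dimension can be left unspecified and has the longest proof in their paper. The other natural candidate is their Theorem 2.3 on truncation, and we prove that as well.

The proof in RG bounds the probability of the complementary event from below, through an infinite random product. This requires an auxiliary event on which the inclusion probabilities are small, two exponential minorizations, a conditional Jensen inequality and a separate Markov estimate. Related IBP truncation bounds of Doshi-Velez et al. (2009) and Campbell et al. (2019) also pass through the complementary event, and use the underlying Poisson process.

None of these steps is needed for (1.1), because it suffices to add up the probabilities of the offending entries. This first-moment device is classical. The closest use of it that we know is in Roy (2015, Theorem 1.5 and equation (6.86)), for a different, stagewise truncation of generalized beta processes. Neither the device nor the geometric rate is claimed as new. Our point is that the device alone gives RG's theorem, with the best possible constant.

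Section 2 recalls the prior and gives the complete proof of (1.1). Section 3 treats truncation, and Section 4 compares the arguments. Proofs of the supplementary results are in the Appendix.

## 2 Infinite Factor Model with Stick-Breaking Allocations

Fix $\alpha>0$ and put $\mu=\alpha/(\alpha+1)$. The binary allocation matrix $\boldsymbol\Gamma=\{\gamma_{jk}\}_{j,k=1}^{G,\infty}$ is generated by

$$\gamma_{jk}\mid\boldsymbol\theta\overset{\text{ind}}{\sim}\text{Bernoulli}(\theta_k),\qquad \theta_k=\prod_{l=1}^k\nu_l,\qquad \nu_l\overset{\text{iid}}{\sim}\mathcal B(\alpha,1).\tag{2.1}$$

This is the stick-breaking form of the IBP: up to the order of its columns, $\boldsymbol\Gamma$ has the IBP law with intensity $\alpha$ (Teh et al., 2007). It is the form in which RG define their prior and prove (1.1).

The effective dimension $K^+$ is the supremum of the indices of the nonzero columns of $\boldsymbol\Gamma$, with $K^+=0$ if there are none.

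### 2.1 Tail of the Effective Dimension

**Theorem 2.1.** *For every $\alpha>0$ and all integers $G\ge1$ and $k\ge0$,*

$$\mathsf P(K^+>k)\le G(\alpha+1)\mu^{k+1}.\tag{2.2}$$

*In particular, (1.1) holds.*

*Proof.* The $\nu_l$ are independent with mean $\mu$, so $\mathsf P(\gamma_{jl}=1)=\mathsf E\,\theta_l=\mu^l$. If $K^+>k$, then $\gamma_{jl}=1$ for some $j\le G$ and $l>k$. Therefore

$$\mathsf P(K^+>k)\le\sum_{j=1}^G\sum_{l>k}\mu^l=G\,\frac{\mu^{k+1}}{1-\mu}=G(\alpha+1)\mu^{k+1}.\qquad\square$$

**Remark 2.1.** RG also write $K^+$ for the *number* of nonzero columns, which is the last active index after left-ordering. That number is at most the index used here, so the theorem covers both readings.

**Remark 2.2.** The proof does not use the conditional independence of the $\gamma_{jk}$. It applies to any binary array with $\mathsf P(\gamma_{jl}=1)\le\mu^l$.

Neither the rate nor the constant in (2.2) can be lowered.

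**Theorem 2.2.** *For fixed $G$ and $\alpha$, the ratio of the two sides of (2.2) tends to one as $k\to\infty$.*

*Proof.* See Section 5.1.

## 3 Truncation of the Covariance Matrix

Under the spike-and-slab LASSO prior, the loadings can be written as

$$\beta_{jk}=(1-\gamma_{jk})u_{jk}+\gamma_{jk}v_{jk}.\tag{3.1}$$

The $u_{jk}$ and $v_{jk}$ are independent of one another and of $(\boldsymbol\theta,\boldsymbol\Gamma)$. They have Laplace densities $\frac\lambda2e^{-\lambda|x|}$, with $\lambda=\lambda_{0k}$ and $\lambda=\lambda_1$ respectively. The definition of the prior in RG, equation (2.1), requires $\lambda_{0k}\gg\lambda_1>0$ for every $k$. We need only $\lambda_{01}\ge\lambda_1$.

Let $\boldsymbol\Lambda^K$ be the covariance matrix obtained from the first $K$ columns of $\boldsymbol B$, and let $d_\infty$ be the largest entrywise distance. By the Cauchy–Schwarz inequality,

$$d_\infty(\boldsymbol\Lambda,\boldsymbol\Lambda^K)=\max_{j\le G}T_j,\qquad T_j=\sum_{k>K}\beta_{jk}^2.\tag{3.2}$$

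The next statement is Theorem 2.3 of RG. Taking logarithms in (3.3) gives exactly their lower bound on the truncation level, and for $\varepsilon>1$ the conclusion is trivial.

**Theorem 3.1.** *Let $\lambda_{0k}^2=a^{-k}$ with $0<a<1$. For $0<\varepsilon\le1$, put $\delta=1-(1-\varepsilon)^{1/G}$. If*

$$\frac{2a^K}{1-a}<\varepsilon\delta\qquad\text{and}\qquad\frac{2\mu^K}{\lambda_1^2(1-\mu)}<\varepsilon\delta,\tag{3.3}$$

*then $\mathsf P\big(d_\infty(\boldsymbol\Lambda,\boldsymbol\Lambda^K)\le\varepsilon\big)>1-\varepsilon$.*

*Proof.* See Section 5.2.

**Remark 3.1.** RG apply Markov's inequality to $T_1$, which requires $\mathsf E\,T_1<\varepsilon\delta$. Condition (3.3) gives $\mathsf E\,T_1<(a+\mu)\varepsilon\delta$, so their argument is valid when $a+\mu\le1$. It fails in general. With $\lambda_1=1$, $a=\mu$ and the least admissible $K$,

$$\mathsf E\,T_1\ge a^2(2-a^K)\,\varepsilon\delta\longrightarrow2\varepsilon\delta\qquad\text{as }a\to1.$$

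Our proof recovers this factor of two.

**Remark 3.2.** Theorem 3.1 becomes false if the model's ordering of the spike and slab penalties is dropped. Section 5.3 gives a counterexample.

## 4 Discussion

The exponential tail of the effective dimension follows from the marginal inclusion probabilities alone. RG's argument converts a sum of these probabilities into an exponential and then, in its last line, converts it back. Working with the sum throughout removes the auxiliary event and every convexity estimate. The factor $2$, the term $4/3$ and the restriction $\alpha\le1$ disappear with them.

Our claim of simplicity concerns Theorem 2.1. The proof of Theorem 3.1 is longer than the argument in RG, because it covers parameter values that their argument misses.

## 5 Appendix

### 5.1 Proof of Theorem 2.2

*Proof.* Put $W=G\sum_{l>k}\theta_l$, so that $\mathsf E\,W$ is the right side of (2.2). Then

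$$\mathsf P(K^+>k\mid\boldsymbol\theta)=1-\prod_{l>k}(1-\theta_l)^G\ge1-e^{-W}\ge W-W^2/2.$$

Let $\rho=\mathsf E\,\nu_1^2=\alpha/(\alpha+2)$. Minkowski's inequality gives $(\mathsf E\,W^2)^{1/2}\le G\sum_{l>k}\rho^{l/2}$. Since $\rho<\mu$, we have $\mathsf E\,W^2=O(\rho^k)=o(\mathsf E\,W)$. Taking expectations in the display and using (2.2) finishes the proof. $\square$

### 5.2 Proof of Theorem 3.1

*Proof.* We begin with the reduction to one row used by RG and by Bhattacharya and Dunson (2011). Given $\boldsymbol\theta$, the $T_j$ are iid, so (3.2) and Jensen's inequality yield

$$\mathsf P(d_\infty\le\varepsilon)=\mathsf E\big[\mathsf P(T_1\le\varepsilon\mid\boldsymbol\theta)^G\big]\ge\mathsf P(T_1\le\varepsilon)^G.$$

Drop the row index and define the independent variables

$$X=\frac1\varepsilon\sum_{k>K}u_k^2,\qquad Y=\frac1\varepsilon\sum_{k>K}\gamma_kv_k^2.$$

Because $T_1\le\varepsilon(X+Y)$ and $(1-\delta)^G=1-\varepsilon$, it suffices to prove $\mathsf P(X+Y>1)<\delta$.

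The square of a Laplace variable has mean $2/\lambda^2$ and variance $20/\lambda^4$. Summing geometric series and using (3.3), we get

$$\mathsf E\,X<a\delta,\qquad\mathsf E\,Y<\delta,\qquad\mathsf{Var}\,X=5\,\frac{1-a}{1+a}(\mathsf E\,X)^2\le\frac52a\delta^2(1-a).\tag{5.1}$$

*The slab.* We use the standard overshoot argument for exponential variables. Fix $t\ge0$, let $Y_k$ be the partial sums of $Y$ with $Y_K=0$, and let $\tau$ be the first $k$ with $Y_k>t$.

Condition on $\boldsymbol\Gamma$ and $(v_l)_{l<k}$. The event $\{\tau=k\}$ requires $\gamma_k=1$ and $Y_{k-1}\le t$. In that case it equals $\{|v_k|>r\}$, where $r=\sqrt{\varepsilon(t-Y_{k-1})}$. Since $|v_k|$ is exponential, lack of memory gives

$$\mathsf E\big(v_k^2\,\big|\,|v_k|>r\big)=\mathsf E(r+|v_k|)^2\ge r^2+2/\lambda_1^2\ge r^2+2a\varepsilon.$$

The last step uses $\lambda_1^2\le\lambda_{01}^2=1/a$ and $\varepsilon\le1$. Hence $\mathsf E[Y\,\mathbb I(\tau=k)]\ge(t+2a)\mathsf P(\tau=k)$. Summing over $k$,

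$$(t+2a)\,\mathsf P(Y>t)\le\mathsf E\,Y<\delta.$$

It follows that, for every $x\ge0$,

$$(1+2a)\,\mathsf P(x+Y>1)\le x+\delta+(2a-\delta)\,\mathbb I(x>1).$$

Indeed, for $x\le1$ take $t=1-x$, while for $x>1$ the right side exceeds $1+2a$. Integrating over the law of $X$ gives

$$(1+2a)\,\mathsf P(X+Y>1)<a\delta+\delta+(2a-\delta)\,\mathsf P(X>1).\tag{5.2}$$

*The spike.* It remains to show that the last term of (5.2) is at most $a\delta$. We may assume $2a>\delta$. Set

$$s=1-a\delta,\qquad c=(2+\delta)(1-a),\qquad w=2a-\delta-a\delta,\qquad V=a\delta c.$$

By (5.1) and $\frac52\delta\le2+\delta$, we have $\mathsf{Var}\,X\le V$. Cantelli's inequality states that $\mathsf P(X-\mathsf E\,X\ge s)\le V/(V+s^2)$ whenever $s>0$ and $\mathsf{Var}\,X\le V$. Thus $\mathsf P(X>1)\le V/(V+s^2)$.

Finally, $c+w=2s$, so $cw\le s^2$ and

$$(2a-\delta)\,\mathsf P(X>1)\le\frac{(a\delta+w)V}{V+s^2}=a\delta\,\frac{V+cw}{V+s^2}\le a\delta.$$

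Substituting in (5.2) gives $\mathsf P(X+Y>1)<\delta$. $\square$

### 5.3 Proof of Remark 3.2

*Proof.* Take $G=1$, $\varepsilon=\delta=0.9$ and $\alpha=K=n$. Choose $a$ and $\lambda_1$ so that both left sides in (3.3) equal $0.8$, which is less than $\varepsilon\delta=0.81$. As $n\to\infty$, we have $\mu^n\to e^{-1}$, $\lambda_1^2\asymp n$, $a\to1$ and $a^n\to0$. Moreover,

$$1.6\ge\mathsf E\,T_1\ge0.8\mu+0.8a(1-\mu^n)\longrightarrow0.8(2-e^{-1})>1.3.$$

We show that $\mathsf{Var}\,T_1\to0$. For $k>n$, we have $\mathsf E\,\beta_{1k}^4\le12\max(\lambda_1^{-2},a^n)\,\mathsf E\,\beta_{1k}^2$. Conditional independence then gives $\mathsf E\,\mathsf{Var}(T_1\mid\boldsymbol\theta)\to0$.

Next, with $\rho=n/(n+2)$,

$$\mathsf{Var}\,\theta_k=\rho^k-\mu^{2k}\le k\rho^{k-1}(\rho-\mu^2)=\frac{k\rho^k}{(n+1)^2}.$$

The standard deviations of the $\theta_k$ therefore have supremum $O(n^{-1/2})$ and sum $O(n^{1/2})$. By Minkowski's inequality, the standard deviation of $\mathsf E(T_1\mid\boldsymbol\theta)$ is at most

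$$\sum_{k>n}2(\lambda_1^{-2}+a^k)\sqrt{\mathsf{Var}\,\theta_k}=O(n^{-1/2}).$$

So $\mathsf{Var}\,T_1\to0$, and Chebyshev's inequality gives $\mathsf P(T_1\le0.9)\to0$. The conclusion of Theorem 3.1 would require this probability to exceed $0.1$. $\square$
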